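# Short Proofs of the Limit Theorems for Minimally Informative Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yuan and Clarke gave three main results on the channel that achieves the rate distortion function of a real source with a density. We give short proofs of all three for continuous nonnegative distortions. For a strictly increasing, superadditive difference distortion, the optimal likelihood and posterior tend to point masses as the Lagrange multiplier grows, at every point of the support of the source. This follows from one inequality, obtained by shifting the argument of the optimality condition. As the multiplier tends to zero, the posterior tends to the prior, and the likelihood has the same limit as the output law whenever that law converges. With $n$ receivers, a bounded risk function, and a distortion constraint that is strictly feasible at a constant in the limit, the infimum of the mutual information is exactly zero for large $n$.**

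**We also show that two further assertions in their theorems are false. The optimal output density need not converge pointwise to the source density. The pointwise limit of the posterior can fail if it is the distortion that tends to its maximum, rather than the multiplier that tends to zero.**

***Index Terms*— Likelihood selection, mutual information, optimality conditions, rate distortion.**

## I. Introduction

The mutual information between a parameter and an observation measures how far the observation is expected to move the prior. Let $\Theta$ be a real parameter with law $W$ and density $w$. Let $L(x,\theta)\ge 0$ be a continuous distortion. The rate distortion function is

$$R(l)=\inf\{I(\Theta;X): E\,L(X,\Theta)\le l\},\tag{1.1}$$

where the infimum is over channels from $\Theta$ to $X$. Yuan and Clarke [10] proposed using a minimizing channel as a likelihood, and called it a minimally informative likelihood (MIL). The MILs are indexed by a Lagrange multiplier $\lambda>0$.

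They single out three main results, which are informally as follows. First, for a suitable difference distortion, the channel becomes error-free as $\lambda\to\infty$ [10, Theorem 3.1]. Second, it becomes uninformative as $\lambda\to0$ [10, Theorem 3.2]. Third, under a slack distortion constraint, the information in the MIL for $n$ receivers tends to zero [10, Theorem 4.1]. The arguments in [10] are outlines, with details deferred to Yuan's thesis [9]. The first uses characteristic functions and a pointwise limit for the output density. The third constructs a tilted product family and evaluates the limits of three integrals. We know of no other proofs.

Here we prove the three results under the hypotheses of [10] or weaker ones, using no result from [9] or [10]. The main observation is that the optimality condition holds at *every* reproduction point. Applied at $x+\delta$ and $x-\delta$, it bounds the two tails of the posterior at $x$. This replaces the analysis of the output density altogether.

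Two assertions in [10] cannot be retained. One is the pointwise convergence of the output density on the support, stated without proof as [10, (3.1)]. We give a counterexample in which all the densities exist and are continuous, and we prove weak convergence in its place. The other is the pointwise limit of the posterior when "$\lambda\to0$" is replaced by "the distortion tends to its maximum." The normal example of [10] already contradicts this. Every other limit in the three theorems is proved below. Parts i)–iv) of [10, Theorem 3.2], on existence, uniqueness and monotonicity, and [10, Theorem 4.2] are separate from these limits. We neither use nor reprove them.

The optimality condition is classical; see Berger [1], Blahut [2], and Csiszár [4]. Its use to locate the support of an optimal law is also well established; see Fix [6], Rose [8], Lindsay [7] for mixture likelihoods, and recently Zou *et al.* [12]. We have not found the shifted tail bound (3.1) in earlier work.

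Section II recalls the form of the MIL. Section III treats the two limits in $\lambda$, and Section IV treats many receivers. Our theorems carry the same numbers as their counterparts in [10]. Section V discusses the role of the hypotheses. The Appendix contains the counterexample for the output density, which none of the proofs uses.

## II. The Solution of the Optimization Problem

For a probability measure $M$ on $\mathbb R$ and $\lambda>0$, put

$$Z(\theta)=\int e^{-\lambda L(y,\theta)}M(dy)\in(0,1],\qquad g(x,\theta)=\frac{e^{-\lambda L(x,\theta)}}{Z(\theta)}.\tag{2.1}$$

We call $M=M_\lambda$ a *solution* if

$$c(x):=\int g(x,\theta)\,W(d\theta)\le1\quad\text{for all }x.\tag{2.2}$$

The corresponding MIL and posterior are

$$P_\lambda(dx\mid\theta)=g(x,\theta)M_\lambda(dx),\qquad W_\lambda(d\theta\mid x)=\frac{g(x,\theta)}{c(x)}\,W(d\theta).\tag{2.3}$$

The marginal law of $X$ is $c(x)M_\lambda(dx)$. It has total mass one, so (2.2) forces $c=1$ almost everywhere with respect to $M_\lambda$. Thus the marginal is $M_\lambda$ itself, which is part i) of [10, Theorem 3.1]. The second formula in (2.3) is Bayes' rule wherever $c(x)=1$, and it extends that rule to every $x$. We write $l(\lambda)$ and $I_\lambda$ for the expected distortion and the mutual information under (2.3).

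These are the defining equations [10, (2.1)–(2.3)], except that $M_\lambda$ need not have a density. When it has a density $m_\lambda$, the convention of [10] is that $m_\lambda(x)=0$ wherever $c(x)<1$. The extra generality matters: for squared error and a source of bounded support, the optimal law is discrete [6], [8]. Our theorems hold for any choice of solutions. For their existence, see [4] and [11].

Yuan and Clarke quote (2.1)–(2.3) from the literature. For completeness we include the standard derivation from the Lagrangian form of (1.1).

*Proposition 2.1:* Suppose a channel $P$ minimizes $I(\Theta;X)+\lambda E L(X,\Theta)$, either among all channels or among those with densities, and suppose the minimum is finite. Then its output law $M$ satisfies (2.2), and $P$ is given by (2.3) for $W$-almost every $\theta$.

*Proof:* Let $Z_Q$ and $P_Q$ be defined by (2.1) and (2.3) with $Q$ in place of $M$, and set $F(Q)=-\int\log Z_Q\,dW$. For any channel $P$ with output law $M$,

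$$I(\Theta;X)+\lambda EL+D(M\|Q)=\int D\big(P(\cdot\mid\theta)\,\|\,P_Q(\cdot\mid\theta)\big)W(d\theta)+F(Q),$$

since both sides equal $\int D(P(\cdot\mid\theta)\|Q)\,W(d\theta)+\lambda EL$. Taking $P=P_Q$ shows that the minimum is at most $F(Q)$ for every admissible $Q$. Taking $P$ optimal and $Q=M$ then shows that $P=P_M$ and that $M$ minimizes $F$.

For $Q$ with a density and $0<t<1$, comparing $M$ with $(1-t)M+tQ$ gives

$$\int t^{-1}\log\big(1+t(Z_Q/Z_M-1)\big)\,dW\le0 .$$

Monotone convergence as $t\downarrow0$ yields $\int c\,dQ=\int Z_Q/Z_M\,dW\le1$. Hence $c\le1$ Lebesgue almost everywhere, and then everywhere by Fatou's lemma. □

## III. The Two Limits of Minimally Informative Likelihoods

Let $S$ be the closed support of $W$. Let $\zeta(a)$ denote unit mass at $a$, and let $\xrightarrow{D}$ denote weak convergence. The hypothesis on the distortion in [10, Theorem 3.1] is the following.

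**(A)** $L(x,\theta)=L(|x-\theta|)$, where $L$ is strictly increasing, $L(0)=0$, and $L(s+t)\ge L(s)+L(t)$ for $s,t\ge0$.

*Theorem 3.1:* Assume (A), and let $\lambda\to\infty$.

i) We have $M_\lambda\xrightarrow{D}W$, and $l(\lambda)\le2/\lambda$ for every $\lambda$. If $x\notin S$, then $c(x)<1$ for all large $\lambda$, so $m_\lambda(x)=0$ when there is a density.

ii) For every $\theta\in S$ and every $x\in S$,

$$P_\lambda(\cdot\mid\theta)\xrightarrow{D}\zeta(\theta),\qquad W_\lambda(\cdot\mid x)\xrightarrow{D}\zeta(x).$$

*Remark:* In [10], part ii) is asserted only at interior points of $S$ where $w$ is continuous.

*Proof:* Put $K(t)=e^{-\lambda L(t)}$. By (A), $K(s+t)\le K(s)K(t)$, and $K(\delta)\to0$ for each $\delta>0$. If $\theta\ge x+\delta$, then $|\theta-x|=\delta+|\theta-(x+\delta)|$, so $g(x,\theta)\le K(\delta)g(x+\delta,\theta)$. Likewise $g(x,\theta)\le K(\delta)g(x-\delta,\theta)$ if $\theta\le x-\delta$. By (2.2),

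$$\int_{|\theta-x|\ge\delta}g(x,\theta)\,W(d\theta)\le K(\delta)\big[c(x+\delta)+c(x-\delta)\big]\le2K(\delta).\tag{3.1}$$

i) Integrating (3.1) against $M_\lambda$ gives $\Pr(|X-\Theta|\ge\delta)\le2K(\delta)$, so $M_\lambda\xrightarrow{D}W$. Since $L$ maps $[0,\infty)$ onto itself, the same bound says $\Pr(L(X,\Theta)\ge u)\le2e^{-\lambda u}$ for all $u>0$. Hence $l(\lambda)\le2/\lambda$. If $x\notin S$, taking $\delta=\operatorname{dist}(x,S)$ in (3.1) gives $c(x)\le2K(\delta)\to0$.

ii) Fix $\delta>0$ and let $B_a=(a-\delta,a+\delta)$. We have $Z(\theta)\ge K(\delta)M_\lambda(B_\theta)$. Since $Z\le1$, we also have $c(x)\ge K(\delta)W(B_x)$. Using (3.1) and $K(2\delta)\le K(\delta)^2$,

$$W_\lambda\big(\{\theta:|\theta-x|\ge2\delta\}\mid x\big)\le\frac{2K(2\delta)}{c(x)}\le\frac{2K(\delta)}{W(B_x)},$$

$$P_\lambda\big(\{x:|x-\theta|\ge2\delta\}\mid\theta\big)\le\frac{K(2\delta)}{Z(\theta)}\le\frac{K(\delta)}{M_\lambda(B_\theta)}.$$

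For $x,\theta\in S$ we have $W(B_x)>0$ and, by i), $\liminf M_\lambda(B_\theta)\ge W(B_\theta)>0$. Both bounds therefore tend to zero. □

The last display compares the kernel at two radii, as does the argument in [10]. The difference is that (3.1) supplies the required lower bound on $M_\lambda(B_\theta)$ without reference to a density.

We turn to the opposite limit. Set

$$r(x)=\int L(x,\theta)\,W(d\theta),\qquad \bar l=\inf_x r(x)\in[0,\infty].$$

Yuan and Clarke describe this limit both as $\lambda\to0$ and as $l\to\bar l$. These are not equivalent, so we treat each.

*Theorem 3.2:* Below, $M_0$ denotes a probability measure.

i) As $\lambda\to0$, $W_\lambda(\cdot\mid x)\to W$ in total variation for every $x$. If also $M_\lambda\xrightarrow{D}M_0$, then $P_\lambda(\cdot\mid\theta)\xrightarrow{D}M_0$ for every $\theta$.

ii) Assume (A). Then $l(\lambda)\to\bar l$ as $\lambda\to0$.

iii) Assume (A), and consider any sequence along which $l(\lambda)\to\bar l$ and $M_\lambda\xrightarrow{D}M_0$. Then $P_\lambda(\cdot\mid\theta)\xrightarrow{D}M_0$ for every $\theta$. If $\bar l<\infty$, then $I_\lambda\to0$ and $M_0$ is carried by the minimizers of $r$. In particular, $M_0=\zeta(x_0)$ when $r$ has the unique minimizer $x_0$.

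*Proof:*

i) Since $Z\le1$ and $c\le1$, the density of $W_\lambda(\cdot\mid x)$ with respect to $W$ is at least $e^{-\lambda L(x,\cdot)}$. Therefore

$$\sup_A|W_\lambda(A\mid x)-W(A)|\le\int\big(1-e^{-\lambda L(x,\theta)}\big)W(d\theta)\to0 .$$

Next, suppose $M_\lambda\xrightarrow{D}M_0$ and $\lambda\to\lambda_0\in[0,\infty)$. The functions $e^{-\lambda L(\cdot,\theta)}$ are continuous, bounded by one, and converge locally uniformly. So, for every $\theta$,

$$P_\lambda(dx\mid\theta)\xrightarrow{D}P_0(dx\mid\theta):=\frac{e^{-\lambda_0L(x,\theta)}M_0(dx)}{\int e^{-\lambda_0L(y,\theta)}M_0(dy)}.\tag{3.2}$$

For $\lambda_0=0$ the limit is $M_0$.

ii) We have $I_\lambda=E\log g(X,\Theta)$ and $l(\lambda)<\infty$. Jensen's inequality applied to (2.2) gives, for every $x$,

$$I_\lambda+\lambda l(\lambda)=-\int\log Z\,dW\le\lambda r(x).\tag{3.3}$$

In particular, $l(\lambda)\le\bar l$. On the other hand, whenever $P_\lambda(\cdot\mid\theta)\xrightarrow{D}M_0$ for all $\theta$, the portmanteau theorem and Fatou's lemma give

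$$\bar l\le\int r\,dM_0\le\liminf l(\lambda).\tag{3.4}$$

Suppose $l(\lambda)\le l'<\bar l$ along a sequence $\lambda\to0$. Because $L(t)\to\infty$, the laws $M_\lambda$ are then tight, so a subsequence converges. Now i) and (3.4) give $\bar l\le l'$, a contradiction.

iii) Since $W$ has a density, (A) implies $\bar l>0$. The bound $l(\lambda)\le2/\lambda$ then keeps $\lambda$ bounded. If $\bar l<\infty$, (3.3) gives $I_\lambda\le\lambda(\bar l-l(\lambda))\to0$.

To identify the limit of $P_\lambda(\cdot\mid\theta)$, it suffices to consider subsequences with $\lambda\to\lambda_0$. The case $\lambda_0=0$ is i). If $\lambda_0>0$, then $\bar l\le2/\lambda_0<\infty$, so

$$\int D\big(P_\lambda(\cdot\mid\theta)\,\|\,M_\lambda\big)W(d\theta)=I_\lambda\to0.$$

By Fatou's lemma and the joint weak lower semicontinuity of relative entropy, $P_0(\cdot\mid\theta)=M_0$ for $W$-almost every $\theta$. For such $\theta$, (3.2) forces all points of the support of $M_0$ to be equidistant from $\theta$. Two distinct points are equidistant from only one $\theta$, so $M_0$ is a point mass. Then (3.2) gives $P_0(\cdot\mid\theta)=M_0$ for every $\theta$.

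Finally, (3.4) gives $\int r\,dM_0=\bar l$, which proves the assertion about minimizers. □

The posterior limit in i) cannot be carried over to iii). Take $W=N(\mu,\sigma^2)$, squared error, and $\lambda>1/(2\sigma^2)$, as in [10, Sec. II]. Then

$$M_\lambda=N\Big(\mu,\sigma^2-\frac1{2\lambda}\Big),\qquad W_\lambda(\cdot\mid x)=N\Big(x,\frac1{2\lambda}\Big),\qquad l(\lambda)=\frac1{2\lambda}.$$

As $\lambda\downarrow1/(2\sigma^2)$, we have $l(\lambda)\to\sigma^2=\bar l$ and $M_\lambda\xrightarrow{D}\zeta(\mu)$. The posterior tends to $N(x,\sigma^2)$, which differs from $W$ unless $x=\mu$. What remains true is the averaged statement $I_\lambda=E\,D(W_\lambda(\cdot\mid X)\|W)\to0$.

## IV. The Information Available to Many Receivers

We no longer assume (A). Given $a_n>0$, let $\mathcal P_n$ be the class of conditional densities $p(x^n\mid\theta)$ on $\mathbb R^n$ that satisfy

$$a_n\sum_{i=1}^nE\,L(X_i,\Theta)\le1.$$

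An MIL for $n$ receivers minimizes $I(\Theta;X^n)$ over $\mathcal P_n$. This mutual information is the expected relative entropy between the posterior and the prior, which [10, Theorem 4.1] asserts tends to zero.

*Theorem 4.1:* Assume that $L$ is continuous, $r$ is bounded, $na_n\to s$, and $s\inf_x r(x)<1$. Then, for all large $n$,

$$\inf_{p\in\mathcal P_n}I(\Theta;X^n)=0.$$

Consequently, for these $n$, any MIL satisfies $E\,D\big(w(\cdot\mid X^n)\,\|\,w\big)=0$.

*Remark:* The reason is the classical fact that the rate is zero once a constant reproduction meets the constraint [1]. The case $n=1$ appears in [10, Theorem 3.2 iii)]. A little care is needed because members of $\mathcal P_n$ must have densities and $r$ need not be continuous.

*Proof:* Choose $x_0$ with $s\,r(x_0)<1$, and fix any $n$ with $na_nr(x_0)<1$. Given $\Theta=\theta$, let $X_1,\dots,X_n$ be independent and uniform on $[x_0,x_0+\delta]$ if $|\theta|\le T$, and on $[x_0,x_0+1]$ otherwise. Then

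$$E\,L(X_i,\Theta)=\int_{|\theta|\le T}\int_0^1L(x_0+\delta u,\theta)\,du\,W(d\theta)+\int_{|\theta|>T}\int_0^1L(x_0+u,\theta)\,du\,W(d\theta).$$

The second term tends to zero as $T\to\infty$, because $r$ is bounded. For fixed $T$, the first tends to a limit at most $r(x_0)$ as $\delta\to0$, by uniform continuity on compact sets. So for every large $T$, some $\delta>0$ puts this channel in $\mathcal P_n$.

The channel depends on $\Theta$ only through the indicator $J$ of $\{|\Theta|>T\}$. Hence $I(\Theta;X^n)\le H(J)$, which tends to zero as $T\to\infty$. □

## V. Discussion

The proofs show what each hypothesis does. Superadditivity allows a factor $K(\delta)$ to be removed from the kernel by moving the reproduction point a distance $\delta$. The optimality condition controls what is left. The resulting bound

$$\Pr(|X-\Theta|\ge\delta)\le2e^{-\lambda L(\delta)}$$

holds under (A) for every source and every $\lambda$. For $\lambda\to0$, the posterior limit needs only $Z\le1$ and $c\le1$. For many receivers, the hypothesis $s\inf r<1$ eventually places the problem in the zero-rate region, so no asymptotic expansion is needed.

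None of these arguments requires control of the output density. Under (A) the output law converges weakly to the source, but the Appendix shows that its density can fail to converge even when it is continuous and positive.

## Appendix: The Output Density Need Not Converge

The assertion [10, (3.1)] is that, under (A), $m_\lambda(x)\to w(x)$ at each continuity point of $w$ in $S$. The following distortion is convex, strictly increasing, and zero at zero, so it satisfies (A).

*Proposition A.1:* Let $L(t)=t^{3/2}+(t-1)_+$. There is a continuous positive source density $w$ such that, for all large $\lambda$, the solution $M_\lambda$ is unique and has a continuous positive density $m_\lambda$, while

$$\limsup_{\lambda\to\infty}m_\lambda(0)>w(0).$$

*Proof:* Write $\hat h(\xi)=\int h(t)e^{i\xi t}dt$. Throughout, $\lambda\ge1$, and the constants in $O(\cdot)$ and $\asymp$ are absolute. Let $k_\lambda(t)=e^{-\lambda L(|t|)}/N_\lambda$ be normalized to have integral one. Since $t^{3/2}\le L(t)\le2t^{3/2}$, we have $N_\lambda\asymp\lambda^{-2/3}$, and the variance of $k_\lambda$ tends to zero.

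*Step 1: Reduction to deconvolution.* Suppose $m$ is a probability density with $m*k_\lambda=w>0$. This is the classical condition for equality in Shannon's lower bound [1, Sec. 4.3]. It gives $Z=N_\lambda w$ and $c\equiv1$, so $m$ is a solution.

If $M'$ is another solution, with normalizer $Z'$, then (2.2) for the two solutions gives $\int(Z'/Z+Z/Z')\,dW\le2$. Hence $Z'=Z$ almost everywhere, and $\hat M'\hat k_\lambda=\hat m\hat k_\lambda$. The zeros of the analytic function $\hat k_\lambda$ are isolated, so $M'$ has density $m$.

*Step 2: The transform of the kernel.* Let $f$ be the transform of $e^{-|t|^{3/2}}$, which is $2\pi$ times a symmetric stable density. We use two classical facts. This density is positive, being a scale mixture of normal densities [5]. It is also asymptotic to a positive constant times $|u|^{-5/2}$ as $|u|\to\infty$ [3, Theorem 2.1]. Thus $f(u)\asymp(1+|u|)^{-5/2}$. Moreover, $f'$ and $f''$ are $O((1+|u|)^{-3})$, because $te^{-|t|^{3/2}}$ and $t^2e^{-|t|^{3/2}}$ have three integrable weak derivatives.

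Write $e^{-\lambda L(|t|)}=e^{-\lambda|t|^{3/2}}+\rho(t)$. The first term has transform $\lambda^{-2/3}f(\lambda^{-2/3}\xi)$. The even function $\rho$ vanishes on $[-1,1]$ and has $\rho'(1+)=-\lambda e^{-\lambda}$. Three integrations by parts on $[1,\infty)$ give, for $\xi\ge1$ and $n=0,1,2$,

$$\hat\rho^{(n)}(\xi)=2\lambda e^{-\lambda}\xi^{-2}\cos^{(n)}(\xi)+O(\lambda^3e^{-\lambda}\xi^{-3}).$$

After division by $N_\lambda$, the error is $O(\xi^{-3})$. For large $\xi$ this is negligible compared with $f(\lambda^{-2/3}\xi)$, uniformly in $\lambda\ge1$. Put

$$G(\lambda,\xi)=(1+\lambda^{-2/3}\xi)^{-5/2}+\lambda^{5/3}e^{-\lambda}\xi^{-2}.$$

It follows that, for all large $\xi$ with $\cos\xi\ge1/2$ and all $\lambda\ge1$,

$$\hat k_\lambda(\xi)\asymp G(\lambda,\xi),\qquad|\hat k_\lambda'(\xi)|+|\hat k_\lambda''(\xi)|=O(G(\lambda,\xi)).\tag{A.1}$$

*Step 3: Choice of frequencies.* For $j\ge j_0$, set

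$$\lambda_j=2^j,\qquad\xi_j=2\pi\lceil e^{2\lambda_j}\rceil,\qquad\alpha_j=\lambda_j^{5/3}\xi_j^{-5/2},\qquad b_j(\lambda)=\frac{\alpha_j}{G(\lambda,\xi_j)}.$$

Since $\cos1>1/2$, we can choose $j_0$ so that (A.1) holds on every band $[\xi_j-1,\xi_j+1]$. On such a band $G(\lambda,\xi)\asymp G(\lambda,\xi_j)$.

Let $u_j=\lambda_j/\lambda$. If $u_j\le1$, the first term of $G$ gives $b_j(\lambda)=O(\alpha_j+u_j^{5/3})$. If $u_j>1$, the second gives

$$b_j(\lambda)\le u_j^{5/3}e^{\lambda-\lambda_j}\le u_j^{5/3}e^{1-u_j}.$$

The $u_j$ form a geometric progression with ratio two, and $\sum_j\alpha_j<\infty$. Also, at $\lambda=\lambda_j$ both terms of $G(\lambda,\xi_j)$ are comparable to $\alpha_j$. Therefore

$$\sup_{\lambda\ge1}\sum_jb_j(\lambda)<\infty,\qquad b_j(\lambda_j)\asymp1.\tag{A.2}$$

*Step 4: The source.* The probability density

$$v(x)=\frac{\cosh1-\cos x}{\pi(1+x^2)\sinh1}\asymp\frac1{1+x^2}$$

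has transform $\hat v(\eta)=\sinh\big((1-|\eta|)_+\big)/\sinh1$. For $h\in C^2[-1,1]$, the product $h\hat v$ is continuous, piecewise $C^2$, and zero at $\pm1$. Two integrations by parts give

$$\int h(\eta)\hat v(\eta)e^{-i\eta x}d\eta=O\big(\|h\|_{C^2}\,v(x)\big).\tag{A.3}$$

For small $\epsilon>0$, define

$$w(x)=v(x)\Big(1+\epsilon\sum_j\alpha_j\cos\xi_jx\Big).$$

This is continuous and positive. Its transform is nonnegative, equals one at zero, and is supported on the disjoint bands of radius one about $0$ and $\pm\xi_j$.

For large $\lambda$, let $m_\lambda$ be the inverse transform of $\hat w/\hat k_\lambda$, taken to be zero off the bands. Since $k_\lambda$ is symmetric with variance tending to zero, $1/\hat k_\lambda\to1$ in $C^2[-1,1]$. By (A.3), the central band contributes $(1+o(1))v(x)$ to $m_\lambda(x)$, uniformly in $x$. By (A.1) and (A.3), the bands at $\pm\xi_j$ contribute $O(\epsilon\,b_j(\lambda)v(x))$.

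In view of (A.2), we can fix $\epsilon$ so small that $v/2\le m_\lambda\le2v$ for all large $\lambda$. The series converges uniformly and in $L^1$. Hence $m_\lambda$ is continuous and $\hat m_\lambda\hat k_\lambda=\hat w$. In particular, $m_\lambda$ integrates to one, and by Step 1 it is the unique solution.

Finally, $0<\hat k_\lambda\le1$ on the bands, so the integrand below is nonnegative. Keeping only the bands at $\pm\xi_j$ gives, for an absolute constant $\kappa>0$,

$$m_{\lambda_j}(0)-w(0)=\frac1{2\pi}\int\hat w\Big(\frac1{\hat k_{\lambda_j}}-1\Big)d\xi\ \ge\ \epsilon\,v(0)\big(\kappa\,b_j(\lambda_j)-\alpha_j\big).$$

By (A.2) and $\alpha_j\to0$, the right side is bounded away from zero for large $j$. □

## References

[1] T. Berger, *Rate Distortion Theory*. Englewood Cliffs, NJ: Prentice-Hall, 1971.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-18, pp. 460–473, 1972.

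[3] R. M. Blumenthal and R. K. Getoor, "Some theorems on stable processes," *Trans. Amer. Math. Soc.*, vol. 95, pp. 263–273, 1960.

[4] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, pp. 57–71, 1974.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[6] S. L. Fix, "Rate distortion functions for squared error distortion measures," in *Proc. 16th Annu. Allerton Conf. Communication, Control, and Computing*, 1978, pp. 704–711.

[7] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, vol. 11, pp. 86–94, 1983.

[8] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1939–1952, 1994.

[9] A. Yuan, "A minimally informative likelihood approach to Bayesian inference and decision analysis," Ph.D. dissertation, Univ. British Columbia, Vancouver, 1997.

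[10] A. Yuan and B. Clarke, "An information criterion for likelihood selection," *IEEE Trans. Inform. Theory*, vol. 45, pp. 562–571, 1999.

[11] J. Zou, L. Fan, J. Gao, and J. Wang, "Rate-distortion theory with lower semi-continuous distortion on noncompact alphabets," arXiv:2601.07246.

[12] J. Zou, T. Shan, L. Fan, J. Gao, and J. Wang, "The first phase transition in rate-distortion theory with Bregman losses: Support bifurcation near zero rate," arXiv:2612.40972.
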